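# A SHORT PROOF OF CONSISTENCY FOR INTERACTION PARTITION ESTIMATION IN RECURRENT FINITE MARKOV CHAINS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $X_t$ be a multivariate Markov chain of finite order on a finite alphabet. Pasts with the same transition law form a part of the state space, and on each part the coordinates of the next symbol split into independent groups. Fernández, García, González-López and Lanfredi Viola stated that the Bayesian Information Criterion recovers these groups eventually almost surely. We give a short proof when the parts are known and each is visited infinitely often, and also when the parts are estimated and each past is visited infinitely often. For a search over all groupings, some recurrence hypothesis is necessary. Both results follow from one elementary inequality for the log-likelihood, without the law of the iterated logarithm. Transition probabilities may vanish, and the chain need not be stationary.

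2010 *Mathematics Subject Classification.* 62M05; 60G42.

*Key words and phrases.* Partition Markov models; Mutual independence; Bayesian Information Criterion; Nonnegative martingales.

## 1. Introduction

The dependence between several sources observed together may change with their common past. Partition Markov models [5] describe the relevant past by grouping strings with equal transition laws. In this setting, Fernández, García, González-López and Lanfredi Viola [3] use the Bayesian Information Criterion (BIC, see [13]) to select the independent groups of coordinates on each part. Their main result is the strong consistency of this selection, for a known partition of the state space [3, Theorem 3.4] and for an estimated one [3, Theorem 3.6].

The difficulty is to show that unnecessary parameters increase the log-likelihood by only $o(\ln n)$, almost surely. In [3] this step rests on Proposition 7.1, which concerns i.i.d. binary pairs. Its proof shows that an empirical divergence tends to zero, whereas the bound $\ln(n)/(2n)$ is required. A complete proof has to supply this rate, along a Markov path.

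The simplest complete argument we know for a result of this kind is that of Castro and Leonardi [1], for i.i.d. vectors and blocks of consecutive coordinates. It obtains the rate from the law of the iterated logarithm and a chi-square bound on divergence from [2]. It then proves separate lemmas for splitting and for merging blocks, and improves each wrong partition by a local move. The partition of the state space is treated by similar divergence estimates in [5]. See [10] and [4] for earlier consistency proofs based on the iterated logarithm, [7] for independent blocks in time series, and [9] for compact Gaussian models.

The present proof uses a single inequality, (3.1) below, which holds for all candidate transition laws at once. It excludes models that are too large and models that are too small, for the coordinates and for the state space alike. The centered criterion divided by $\ln n$ then has an explicit limit, whose unique maximizer is the true structure. No local moves or limits of empirical divergences are needed. The law of the iterated logarithm is replaced by a crude estimate proved in a few lines. We use no result of [3] or [5], and quote only two textbook facts from probability.

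The devices themselves are known. The martingale in the Appendix is an instance of the method of mixtures of Robbins [12]; see also [6] for a short martingale derivation of iterated logarithm bounds. Bounding a log-likelihood ratio through square roots is standard, and van Handel [14, Lemma 4.1] uses it for Markov chains, followed by peeling and bracketing. For a fixed finite state space it suffices to complete a square. Lemma 2.2 is essentially [8, Theorem 1] together with a count of parameters. The contribution here is the short complete proof obtained by combining these devices.

Section 2 contains the definitions. Section 3 deduces the consistency theorems from the inequality. Section 4 works out an example, and Section 5 concludes. The inequality is proved in the Appendix, Section 6.

## 2. Preliminaries

Let $B$ be a finite set with $|B|\ge2$, and put $A=B^k$ and $\mathcal S=A^M$, with $M<\infty$. Throughout, $(X_t)_{t\ge1}$ is a time-homogeneous Markov chain of order $M$ on $A$, with an arbitrary initial law. Thus, given $X_1^{t-1}=X_1\dots X_{t-1}$, the symbol $X_t$ has law $P_s$, where $s=X_{t-M}^{t-1}$.

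Let $\Delta$ be the set of probability distributions on $A$. For $C\subseteq\{1,\dots,k\}$, let $a^C$ be the restriction of $a\in A$ to the coordinates in $C$, and let $q(a^C)$ be its marginal probability under $q\in\Delta$. For a partition $\pi$ of $\{1,\dots,k\}$, put

$$\Theta_\pi=\Big\{q\in\Delta:\ q(a)=\prod_{C\in\pi}q(a^C)\ \text{ for all }a\in A\Big\},\qquad \kappa(\pi)=\sum_{C\in\pi}\big(|B|^{|C|}-1\big).$$

The set $\Theta_\pi$ is nonempty and compact.

**Definition 2.1.** Let $\mathcal L$ be the partition of $\mathcal S$ in which $s$ and $r$ share a part exactly when $P_s=P_r$. Write $P_L$ for the common transition law on $L\in\mathcal L$.

i. A partition $\pi$ of the coordinates is *valid for $L$* if $P_L\in\Theta_\pi$.

ii. A *structure* on $\mathcal L$ is a family $\mathcal D=(\pi_L)_{L\in\mathcal L}$ of partitions of the coordinates. It is *valid* if each $\pi_L$ is valid for $L$.

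iii. The *structure of interaction* is $\mathcal D_{\mathcal L}=(\mathcal D_L)_{L\in\mathcal L}$, where $\mathcal D_L$ has the most blocks among the partitions valid for $L$.

The one-block partition is always valid, so $\mathcal D_L$ exists. The next lemma shows that it is unique.

**Lemma 2.2.** *If $\pi\neq\mathcal D_L$ is valid for $L$, then $\mathcal D_L$ refines $\pi$ and $\kappa(\mathcal D_L)<\kappa(\pi)$.*

*Proof.* Take the marginal on $C\in\mathcal D_L$ of the factorization of $P_L$ along $\pi$. This gives $P_L(a^C)=\prod_{E\in\pi}P_L(a^{C\cap E})$, where an empty intersection contributes $1$. Hence the nonempty sets $C\cap E$ form a valid partition. It refines $\mathcal D_L$ and cannot have more blocks, so it equals $\mathcal D_L$. Thus $\mathcal D_L$ refines $\pi$. Finally, splitting a block into two blocks of sizes $i$ and $j$ lowers $\kappa$ by $(|B|^i-1)(|B|^j-1)>0$. □

We use the following two facts.

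**(F1)** A nonnegative martingale converges almost surely to a finite limit, so its paths are almost surely bounded [15, Chapter 11].

**(F2)** In a finite Markov chain, almost surely, each state visited infinitely often has a positive limiting frequency. This is the ergodic theorem [11, Theorem 1.10.2], applied in the closed class that the chain enters. We apply it to the chain $X_{t-M}^{t-1}$ on $\mathcal S$.

## 3. Estimation

For $n>M$, let

$$N_n(s,a)=\big|\{t:\ M<t\le n,\ X_{t-M}^{t-1}=s,\ X_t=a\}\big|,\qquad N_n(s)=\sum_{a\in A}N_n(s,a).$$

For $G\subseteq\mathcal S$, the counts $N_n(G,a)$ and $N_n(G)$ are the sums over $s\in G$, and $N_n(G,a^C)$ is the corresponding marginal count. Let $\mathcal S_\infty$ be the random set of strings with $N_n(s)\to\infty$. We discard the null event on which a transition of probability zero occurs. A term multiplied by a zero count is always taken to be zero.

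The loss of log-likelihood from using $q\in\Delta$ in place of $P_s$ is

$$\ell_n(s,q)=\sum_{a\in A}N_n(s,a)\ln\frac{P_s(a)}{q(a)}\in(-\infty,+\infty].$$

Put $h(p,q)=\sum_a\big(\sqrt{q(a)}-\sqrt{p(a)}\big)^2$. Proposition 6.1 shows that, almost surely, there is a nonnegative sequence $\varepsilon_n=o(\ln n)$ with

$$\ell_n(s,q)\ \ge\ \tfrac12N_n(s)\,h(P_s,q)-\varepsilon_n\qquad\text{for all }n>M,\ s\in\mathcal S,\ q\in\Delta. \tag{3.1}$$

For nonempty $G\subseteq\mathcal S$ and nonempty compact $\Theta\subseteq\Delta$, define

$$T_n(G)=\sum_{s\in G}\sum_{a\in A}N_n(s,a)\ln P_s(a),\qquad R_n(G,\Theta)=\inf_{q\in\Theta}\sum_{s\in G}\ell_n(s,q).$$

The maximal log-likelihood of the model $\Theta$ on $G$ is then

$$\sup_{q\in\Theta}\sum_{a\in A}N_n(G,a)\ln q(a)=T_n(G)-R_n(G,\Theta). \tag{3.2}$$

**Lemma 3.1.** *Almost surely, the following hold for all such $G$ and $\Theta$.*

i. *If some $q\in\Theta$ equals $P_s$ for every $s\in G$, then $R_n(G,\Theta)/\ln n\to0$.*

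ii. *If every $q\in\Theta$ differs from $P_s$ for some $s\in G\cap\mathcal S_\infty$, then $R_n(G,\Theta)/\ln n\to+\infty$.*

*Proof.* In case i, the given $q$ has zero loss, so (3.1) yields $-|G|\varepsilon_n\le R_n(G,\Theta)\le0$.

In case ii, the continuous function $q\mapsto\sum_{s\in G\cap\mathcal S_\infty}h(P_s,q)$ is positive on the compact set $\Theta$, so it has a minimum $\delta>0$ there. By (F2) there is $c>0$ with $N_n(s)\ge cn$ for all $s\in\mathcal S_\infty$ and all large $n$. For those $n$, (3.1) yields $R_n(G,\Theta)\ge c\delta n/2-|G|\varepsilon_n$. □

### 3.1. Estimation of $\mathcal L$

Put $m_n(G)=\sum_aN_n(G,a)\ln\big(N_n(G,a)/N_n(G)\big)$. The following estimator comes from [5]; see also [3, Definition 3.1 and Remark 3.2].

**Definition 3.2.** For disjoint nonempty $G,H\subseteq\mathcal S$, let

$$d_n(G,H)=\frac{2\,[\,m_n(G)+m_n(H)-m_n(G\cup H)\,]}{(|A|-1)\ln n}.$$

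Start from the singletons of $\mathcal S$, or from any partition refining $\mathcal L$. As long as two current blocks satisfy $d_n(G,H)<1$, merge one such pair, chosen by any rule. The resulting partition is $\hat{\mathcal L}_n$.

**Corollary 3.3.** *If $\mathcal S_\infty=\mathcal S$ almost surely, then $\hat{\mathcal L}_n=\mathcal L$ eventually almost surely.*

*Proof.* Empirical frequencies maximize a multinomial likelihood, so (3.2) gives $m_n(G)=T_n(G)-R_n(G,\Delta)$. Since $T_n$ is additive, the bracket in $d_n(G,H)$ equals

$$R_n(G\cup H,\Delta)-R_n(G,\Delta)-R_n(H,\Delta).$$

Suppose that each of $G$ and $H$ lies within a part of $\mathcal L$. By Lemma 3.1, $d_n(G,H)$ tends to $0$ if these parts coincide, and to $+\infty$ otherwise. There are finitely many such pairs. So for all large $n$, a merger of two such blocks is allowed exactly when they lie in the same part. The current partition therefore always refines $\mathcal L$, and the procedure stops only at $\mathcal L$. □

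Taking $G$ and $H$ to be singletons shows that grouping strings by the relation $d_n(\{s\},\{r\})<1$ also returns $\mathcal L$ eventually. Either version of $\hat{\mathcal L}_n$ may be used below.

### 3.2. Consistent Estimation of the Structure of Interaction

**Definition 3.4** ([3, Definition 3.3]). For a structure $\mathcal D=(\pi_L)_{L\in\mathcal L}$, let $\mathrm{BIC}(\mathcal L,\mathcal D,X_1^n)=\sum_{L\in\mathcal L}\mathrm{BIC}_L(\pi_L,X_1^n)$, where

$$\mathrm{BIC}_L(\pi,X_1^n)=\sum_{C\in\pi}\sum_{a\in A}N_n(L,a)\ln\frac{N_n(L,a^C)}{N_n(L)}-\frac{\kappa(\pi)}2\ln n .$$

Structures and their BIC are defined in the same way on any other partition of $\mathcal S$.

The candidates in [3, Theorem 3.4] are described by a factorization condition. This may be imposed on the fitted law, so that all structures compete, or on the true law, so that only valid structures compete. The next theorem covers both readings.

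**Theorem 3.5.** *Let $\mathbf D$ be a set of structures on $\mathcal L$ containing $\mathcal D_{\mathcal L}$. Assume that either*

(a) *almost surely, every part of $\mathcal L$ is visited infinitely often; or*

(b) *every member of $\mathbf D$ is valid.*

*Then, eventually almost surely, $\mathcal D_{\mathcal L}$ is the unique maximizer of $\mathrm{BIC}(\mathcal L,\mathcal D,X_1^n)$ over $\mathcal D\in\mathbf D$.*

*Proof.* The marginals of $q\in\Theta_\pi$ on the blocks of $\pi$ can be chosen freely, and the empirical marginals maximize the likelihood. Hence the double sum in Definition 3.4 is the supremum (3.2) for $G=L$ and $\Theta=\Theta_\pi$. Lemma 3.1 now gives, almost surely,

$$\frac{\mathrm{BIC}_L(\pi,X_1^n)-T_n(L)}{\ln n}=-\frac{R_n(L,\Theta_\pi)}{\ln n}-\frac{\kappa(\pi)}2\ \longrightarrow\ \begin{cases}-\kappa(\pi)/2&\text{if }P_L\in\Theta_\pi,\\ -\infty&\text{if }P_L\notin\Theta_\pi\text{ and }L\cap\mathcal S_\infty\ne\emptyset.\end{cases} \tag{3.3}$$

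Under (a) or (b), these cases cover every component of every $\mathcal D\in\mathbf D$. Sum over $L$. The centering term $T_n(\mathcal S)$ does not depend on $\mathcal D$. By Lemma 2.2, the limit for $\mathcal D_{\mathcal L}$ is finite and strictly larger than the limit for any other member of $\mathbf D$. Since $\mathbf D$ is finite, the theorem follows. □

*Remark 3.6.* (i) No recurrence hypothesis is written in [3], but one is needed when all structures compete. If $L$ is visited only finitely often, its counts are eventually constant. The penalty then selects the partition into single coordinates, whatever $\mathcal D_L$ may be.

(ii) In [3], $N_n(s)$ also counts an occurrence of $s$ at the very end of the sample. Since $N\ln(1+1/N)\le1$, this changes each $m_n$ by at most $1$ and each $\mathrm{BIC}_L$ by at most $k$. The limits of $d_n$ and those in (3.3) are unaffected, so the results hold under either convention.

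### 3.3. Full Estimation of the Structure of Interaction

We now obtain [3, Theorem 3.6]. Its hypothesis below holds for every chain that is irreducible on $\mathcal S$.

**Theorem 3.7.** *Assume that, almost surely, every string of $\mathcal S$ is visited infinitely often. Let $\hat{\mathcal D}_n$ maximize $\mathrm{BIC}(\hat{\mathcal L}_n,\mathcal D,X_1^n)$ over all structures on $\hat{\mathcal L}_n$, or over a nonempty subset that contains $\mathcal D_{\mathcal L}$ whenever $\hat{\mathcal L}_n=\mathcal L$. Then $\hat{\mathcal L}_n=\mathcal L$ and $\hat{\mathcal D}_n=\mathcal D_{\mathcal L}$, eventually almost surely.*

*Proof.* By Corollary 3.3, $\hat{\mathcal L}_n=\mathcal L$ for all large $n$. By Theorem 3.5(a), $\mathcal D_{\mathcal L}$ eventually has a larger BIC than every other structure on $\mathcal L$. □

*Remark 3.8.* Recurrence of individual strings is used only to estimate $\mathcal L$. If the consistency of $\hat{\mathcal L}_n$ is taken as given, as in [3], the hypotheses of Theorem 3.5 suffice. Otherwise some assumption on the strings is needed: if $s$ almost surely never occurs, changing $P_s$ can change $\mathcal L$ without changing the law of the data. Such strings may be deleted from $\mathcal S$, and the proofs remain the same.

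## 4. Application

We compute the limits (3.3) for a chain built on the classical example of pairwise but not mutual independence, which is the motivating case in [3, Example 3.5].

Take $B=\{0,1\}$, $k=3$ and $M=1$. Let $L_0$ and $L_1$ be the sets of vectors with even and odd coordinate sum. After a symbol in $L_0$, draw the next one uniformly from $L_1$. After a symbol in $L_1$, draw it uniformly from $A$. This chain is irreducible, and $\mathcal L=\{L_0,L_1\}$.

Every partition is valid for $L_1$. The marginals of $P_{L_0}$ on one or two coordinates are uniform, but $P_{L_0}$ is not uniform on $A$. Hence only the one-block partition is valid for $L_0$.

**Table 1.** The limits (3.3), with the maximum for each part in bold.

| Partition $\pi$ | $\kappa(\pi)$ | Limit on $L_0$ | Limit on $L_1$ |
|---|---|---|---|
| one block | 7 | **−7/2** | −7/2 |
| any two blocks | 4 | −∞ | −2 |
| three blocks | 3 | −∞ | **−3/2** |

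The criterion eventually keeps the three coordinates together on $L_0$ and separates them on $L_1$, although every pair is independent on both parts.

## 5. Conclusion

Inequality (3.1) carries the whole argument. Relative to the true law, a correct model gains only $o(\ln n)$ in log-likelihood. A compact model that is wrong on the strings visited infinitely often loses at least a multiple of $n$. The penalty lies between these scales and selects the correct model with the fewest parameters. Applied to unions of strings and to product laws, this gives both consistency theorems of [3], under the hypotheses stated in Theorems 3.5 and 3.7.

## 6. Appendix

**Proposition 6.1.** *For any chain as in Section 2, almost surely, inequality (3.1) holds with a nonnegative sequence $\varepsilon_n=O\big((\ln\ln n)^2\big)$. The implied constant may depend on the path, but not on $s$ or $q$.*

*Proof.* We first bound $Z_n(s,a)=N_n(s,a)-N_n(s)P_s(a)$. Fix $s$ and $a$, and write

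$$Z_n(s,a)=\sum_{t=M+1}^n\xi_t,\qquad \xi_t=1_{\{X_{t-M}^{t-1}=s\}}\big(1_{\{X_t=a\}}-P_s(a)\big).$$

Here $E[\xi_t\mid X_1^{t-1}]=0$, $|\xi_t|\le1$ and $\sum_{t=M+1}^n\xi_t^2\le N_n(s)$. Each product in

$$W_n=\sum_{j\ge1}\frac1{j^2}\Big[\prod_{t=M+1}^n(1+2^{-j}\xi_t)+\prod_{t=M+1}^n(1-2^{-j}\xi_t)\Big]$$

is therefore a positive martingale of mean one. The weights are summable, so $W_n$ is a positive martingale too. By (F1), almost surely there is a finite $W\ge1$ with $W_n\le W$ for all $n$. We take one $W$ for all the finitely many pairs $(s,a)$.

Keep only the $j$-th product whose sign agrees with that of $Z_n(s,a)$. Since $\ln(1+x)\ge x-x^2$ for $|x|\le\frac12$,

$$2^{-j}|Z_n(s,a)|-4^{-j}N_n(s)\le\ln(Wj^2)\qquad\text{for all }j\ge1\text{ and }n>M.$$

If $N_n(s)\ge1$, choose $j$ with $4^{j-1}\le N_n(s)<4^j$. Then $2^j\le2\sqrt{N_n(s)}$ and $j\le1+\ln n$, so

$$|Z_n(s,a)|\le b_n\sqrt{N_n(s)},\qquad b_n=2+2\ln W+4\ln(1+\ln n). \tag{6.1}$$

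This also holds when $N_n(s)=0$.

The rest is deterministic. Fix $n$, $s$ and $q$. Write $p=P_s$, $N=N_n(s)$, $A_+=\{a:p(a)>0\}$ and $u_a=\sqrt{q(a)}-\sqrt{p(a)}$. From $\ln x\le x-1$ at $x=\sqrt{q(a)/p(a)}$, we get

$$\ln\frac{p(a)}{q(a)}\ge-\frac{2u_a}{\sqrt{p(a)}}\qquad(a\in A_+).$$

Since $p$ and $q$ both sum to one,

$$-2\sum_{a\in A_+}\sqrt{p(a)}\,u_a=2-2\sum_{a\in A}\sqrt{p(a)q(a)}=\sum_{a\in A}u_a^2=h(p,q).$$

Only symbols of $A_+$ occur after $s$. Using (6.1) and then $2xy\le\frac12x^2+2y^2$, we conclude that

$$\begin{aligned}
\ell_n(s,q)&\ge-2\sum_{a\in A_+}\big(Np(a)+Z_n(s,a)\big)\frac{u_a}{\sqrt{p(a)}}\\
&\ge N\,h(p,q)-\sum_{a\in A_+}2\,\big(\sqrt N\,|u_a|\big)\,\frac{b_n}{\sqrt{p(a)}}\\
&\ge\frac N2\,h(p,q)-2b_n^2\sum_{a\in A_+}\frac1{p(a)}.
\end{aligned}$$

This is (3.1) with $\varepsilon_n=2b_n^2\max_{s\in\mathcal S}\sum_{a:P_s(a)>0}1/P_s(a)=O\big((\ln\ln n)^2\big)$. □
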